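\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dT}{\dagger\top}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Eproof}{\hfill$\square$}

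\begin{document}

\title[Cycles and convergence of full-step Gauss-Newton methods]{Attracting cycles and global convergence of full-step Gauss-Newton methods for low-rank matrix approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
A Gauss-Newton (GN) direction for $\min_{U,V}\Vert UV^{\top}-B\Vert_F^2$ is determined only up to an $r\times r$ matrix. This matrix affects neither the GN model nor the linearization of the method at a solution. We show that it decides whether the method can be run without a linesearch.
First, we prove that the full-step scheme proposed by Tran-Dinh for the truncated SVD is attracted to cycles of period two, from an open set of initial points, for \emph{every} matrix with $0.287\leq\sigma_{r+1}/\sigma_r\leq 0.414$. The classical minimum-norm GN method fails on the same matrices.
Next, we consider the segment of rules that joins this scheme to its transpose, and we show that each rule on it fails in the same way. The midpoint fails for every matrix of rank $r$ below full rank.
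Finally, we prove that alternating between the two endpoints converges to a best rank-$r$ approximation from almost every initial point. Its global rate is $\sigma_{r+1}/\sigma_r$, with no dependence on the condition number, and two steps suffice when $B$ has rank $r$.
}

\section{Introduction}\label{sec:intro}

\paragraph{\textbf{Problem statement:}}
Given $B\in\R^{m\times n}$ with singular values $\sigma_1\geq\sigma_2\geq\cdots$, we study the problem
\begin{equation}\label{eq:prob}
\Phi^{\star}:=\min_{U,V}\Big\{\Phi(U,V):=\tfrac12\norm{UV^{\top}-B}_F^2\ :\ U\in\R^{m\times r},\ V\in\R^{n\times r}\Big\}.
\end{equation}
Let $Z:=B-UV^{\top}$. A Gauss-Newton (GN) direction is a minimizer $(D_U,D_V)$ of $\norm{UD_V^{\top}+D_UV^{\top}-Z}_F$. Tran-Dinh \cite[Lemma 3.1]{TD} showed that, when $U$ and $V$ have rank $r$, the minimizers are exactly
\begin{equation}\label{eq:dirs}
D_U=P_U^{\perp}Z(V^{\dagger})^{\top}+U\hat D_r,\qquad D_V^{\top}=U^{\dagger}Z-\hat D_rV^{\top},\qquad \hat D_r\in\R^{r\times r}.
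\end{equation}
Here $P_U^{\perp}$ projects onto the orthogonal complement of the range of $U$. The \emph{full-step} method sets $(U_+,V_+):=(U+D_U,V+D_V)$, and it needs a rule for $\hat D_r$. We consider the family
\begin{equation}\label{eq:rule}
\hat D_r:=\theta\,U^{\dagger}Z(V^{\dagger})^{\top},\qquad\theta\in[0,1].
\end{equation}
The theory in \cite{TD} uses $\theta=1/2$. The truncated SVD solver in \cite[Subsection 6.3]{TD} is the full-step method with $\theta=0$. We also consider the \emph{minimum-norm rule}, which minimizes $\norm{D_U}_F^2+\norm{D_V}_F^2$. It gives the classical GN method based on the pseudo-inverse of the Jacobian.

Our question is the following. \emph{Can the choice of $\hat D_r$ alone decide whether the full-step method converges from almost every initial point?}

\vspace{0.5ex}
\paragraph{\textbf{Related work:}}
The closest work is \cite{TD}, which builds on the symmetric GN method of \cite{LWZ}. Its global result uses a linesearch, and assumes that the factors stay bounded and uniformly of full rank. Its full-step result is local. Zilber and Nadler \cite{ZN} prove local quadratic convergence of the minimum-norm method, which they call the updating variant of GNMR. They also point out that other solutions of the GN subproblem give different algorithms, and they compare several of them empirically. The same freedom appears as a gauge freedom in low-rank adaptation \cite{WZ}. Recent analyses of Riemannian GN methods \cite{CLY,WCXY} replace the additive update of the factors by a retraction, so that $\hat D_r$ plays no role.

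Global guarantees are known for related iterations. These include scaled gradient descent with random or Nystr\"om initialization \cite{JWPFM,LZMH} and an approximated GN method \cite{JFMS}. They also include the alternating minimization algorithm (AMA), which for \eqref{eq:prob} is subspace iteration \cite{ORU}. These methods do not take the simultaneous step \eqref{eq:dirs}.

On the negative side, attracting cycles are the classical obstruction for Newton's method on polynomials; see \cite{McM}. For $m=n=r$, $B=\Id$ and $\theta=1/2$, the full-step method is the Denman--Beavers iteration \cite{DB}, whose failure for negative eigenvalues is well known \cite{Hig}. That case involves no rank reduction. Bauch, Nadler and Zilber \cite{BNZ} observe oscillations in a column-normalized relative of GN, and explain them for a variant without averaging. Gradient descent on \eqref{eq:prob} shows chaos and period-two orbits for large step-sizes \cite{LM,Moon}. The cycles found below arise at the standard GN step-size and coexist with an attracting minimizer. We are not aware of an earlier attracting cycle, or an earlier almost-everywhere convergence theorem, for a full-step method of the form \eqref{eq:dirs} with $r<\min\{m,n\}$.

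\vspace{0.5ex}
\paragraph{\textbf{Motivation:}}
Full steps are attractive because they need no parameters and no function values, and several experiments in \cite{TD} use them. Problem \eqref{eq:prob} is the simplest case of the model in \cite{TD}, and it has no spurious local minima. A failure here is therefore a defect of the method itself. Local theory cannot detect such a defect, because all rules in \eqref{eq:rule} have the same linearization at the solution.

\vspace{0.5ex}
\paragraph{\textbf{Contribution:}}
We answer the question affirmatively. Let $r<\min\{m,n\}$ and $q:=\sigma_{r+1}/\sigma_r$.
\begin{itemize}
\item[(a)] For $\theta\in\{0,1\}$ and for the minimum-norm rule, we prove that an open set of initial points is attracted to cycles whenever $0.2867\ldots<q<\sqrt2-1$. There is no further condition on $m$, $n$, $r$ or the other singular values. On these cycles, $\Phi$ exceeds the optimal value for rank $r-1$.
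\item[(b)] We prove the same for every $\theta\in[0,1]$, with a set of ratios $q$ that depends only on $\theta$. For $\theta=1/2$, failure occurs for every $B$ of rank $r$.
\item[(c)] We show that, for $\theta=0$, the failure survives perturbations and occurs from the initial point used in \cite{TD}. From a Gaussian initial point, its probability does not vanish as the dimension grows.
\item[(d)] We prove that the schedule $\theta=0,1,0,1,\ldots$ converges for every $B$ of rank at least $r$ and almost every initial point. The rate is explicit, and the boundedness and rank conditions assumed in \cite{TD} hold automatically.
\end{itemize}

\vspace{0.5ex}
\paragraph{\textbf{Paper outline:}}
Section \ref{sec:prelim} rewrites the method in terms of $UV^{\top}$. Section \ref{sec:cycles} constructs the cycles and establishes their stability. Section \ref{sec:alt} presents the alternating rule. Section \ref{sec:examples} gives two small examples, and Section \ref{sec:concl} concludes. The proofs are collected in the appendix.

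\section{Basic notation and the iteration on the product}\label{sec:prelim}

\subsection{Basic notation and assumption}
We write $\norm{\cdot}$ for the spectral norm and $X\oplus Y$ for a block-diagonal matrix. We set $X^{\dT}:=(X^{\dagger})^{\top}$, $P_X:=XX^{\dagger}$, $P_X^{\perp}:=\Id-P_X$ and $\bt:=1-\theta$. By convention, $\sigma_0:=\infty$ and $\sigma_i:=0$ for $i>\min\{m,n\}$. The manifold of $m\times n$ matrices of rank $r$ is $\Mr$. We write $X_k:=U_kV_k^{\top}$ and regard $\Phi$ as a function of the product. Eigenvalues are counted with algebraic multiplicity, and \emph{stable} means of modulus less than one.

\begin{assumption}\label{as:A1}
We have $1\leq r<\min\{m,n\}$ and $\sigma_r>0$.
\end{assumption}

All our rules commute with the orthogonal changes $(U,V,B)\mapsto(O_1U,O_2V,O_1BO_2^{\top})$ and the scalings $(U,V,B)\mapsto(tU,tV,t^2B)$. Transposing $B$ exchanges $\theta$ and $\bt$.

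\subsection{The iteration on the product}
The next lemma is proved in Appendix \ref{apdx:product}.

\begin{lemma}\label{le:product}
Let $X=UV^{\top}\in\Mr$, $W:=X-P_UBP_V$ and $\Delta:=U\hat D_rV^{\top}$. The full step is
\begin{equation}\label{eq:factors}
U_+=(B+W+\Delta)V^{\dT},\qquad V_+^{\top}=U^{\dagger}(B-\Delta).
\end{equation}
Under rule \eqref{eq:rule}, the new product depends only on $X$ and equals
\begin{equation}\label{eq:T}
T_\theta(X):=(B+\bt W)X^{\dagger}(B+\theta W).
\end{equation}
Under the minimum-norm rule, $\Delta$ satisfies
\begin{equation}\label{eq:mn}
\Delta=Y(B-X-\Delta)X^{\top}YX,\qquad\text{where }Y:=U^{\dT}U^{\dagger}.
\end{equation}
\end{lemma}

The map $T_\theta$ is smooth on $\Mr$, and it acts blockwise when $B$ and $X$ are block-diagonal. On a square invertible block we have $W=X-B$, and so
\begin{equation}\label{eq:square}
T_\theta(X)=B+\theta\bt\,(X-B)X^{-1}(X-B).
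\end{equation}
Note also that $W=0$ at every stationary point.

\begin{remark}\label{re:local}
Let $q<1$, and write $B=\Sigma_1\oplus\Sigma_2$ in its singular bases, with $\Sigma_1$ of size $r$. We have $T_\theta(X)=B-P_U^{\perp}BP_V^{\perp}+D_UD_V^{\top}$, and both $D_U$ and $D_V$ vanish at the solution $\Sigma_1\oplus0$. The derivative of $T_\theta$ at this point is therefore
\[
\begin{bmatrix}\ast&E\\F&0\end{bmatrix}\mapsto\begin{bmatrix}0&\Sigma_1^{-1}F^{\top}\Sigma_2\\ \Sigma_2E^{\top}\Sigma_1^{-1}&0\end{bmatrix}.
\]
It does not depend on $\theta$, and its spectral radius is $q$.
\end{remark}

\subsection{Traps}
\begin{definition}
A \emph{trap} is a nonempty open set of initial pairs $(U_0,V_0)$ from which the factors keep rank $r$, the sequences $\{X_{2k}\}$ and $\{X_{2k+1}\}$ converge to two distinct non-stationary matrices, and
\begin{equation}\label{eq:gap}
\Phi(X_k)>\Phi^{\star}+\tfrac12\sigma_r^2\quad\text{for all }k\geq0.
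\end{equation}
\end{definition}

Our cycles may come in continuous families. We therefore use the following elementary case of normal hyperbolicity \cite{HPS}, which is proved in Appendix \ref{apdx:attract}.

\begin{lemma}\label{le:attract}
Let $F$ be a smooth self-map of a manifold, defined near $z_\circ$, and let $\Nc\ni z_\circ$ be a submanifold of fixed points. Suppose that all but $\dim\Nc$ eigenvalues of $DF(z_\circ)$ are stable. Then each neighborhood $\Oc$ of $z_\circ$ contains an open neighborhood $\Oc'$ of $z_\circ$ with the following properties, for some $c_0>0$.
\begin{itemize}
\item[(a)] Every orbit from $\Oc'$ stays in $\Oc$ and converges to a point of $\Nc\cap\Oc$.
\item[(b)] Let $z_0\in\Oc'$ and $\mathrm{dist}(z_{k+1},F(z_k))\leq\epsilon\leq c_0$ for all $k$. Then $z_k\in\Oc$ for $k\leq c_0/\epsilon$. If $\dim\Nc=0$, then $z_k\in\Oc$ for all $k$.
\end{itemize}
\end{lemma}

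\section{Attracting cycles of the fixed rules}\label{sec:cycles}
By transposition, it suffices to treat $\theta\leq1/2$. We first solve the case $m=n=2$, $r=1$, and then embed it in an arbitrary matrix.

\subsection{Constructing a cycle}
We look for a point that one GN step maps to its mirror image under a symmetry of $B$. Given $\theta$ and a parameter $b$, we define
\begin{equation}\label{eq:param}
\begin{gathered}
w:=\frac{1-b}{\bt},\qquad a:=1-\theta w,\qquad h:=1-w=a+b-1,\qquad d:=1-ab,\\
\ell:=\frac{d+a}{d+b},\qquad\varphi_a:=\frac{1+a-a^2}{d+b},\qquad\varphi_b:=\frac{1+b-b^2}{d+a},\qquad\lambda:=\sqrt{\ell},\\
f:=\sqrt{d\varphi_a},\quad g:=\sqrt{d\varphi_b},\quad c:=-\frac{fg}{d},\quad\kappa_1:=\frac{1-b}{\lambda},\quad\kappa_2:=(1-a)\lambda,
\end{gathered}
\end{equation}
and
\[
B_c:=\begin{bmatrix}h&g\\f&c\end{bmatrix},\qquad R_1:=\frac1\lambda\begin{bmatrix}a&f\\f&-a\end{bmatrix},\qquad R_2:=\lambda\begin{bmatrix}b&g\\g&-b\end{bmatrix}.
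\]
We use these formulas in three cases:
\begin{itemize}
\item[(i)] $\theta=0$ and $(3-\sqrt{17})/4<b<0$;
\item[(ii)] $0<\theta<1/2$ and $-\varepsilon_\theta<b<0$, with $\varepsilon_\theta>0$ sufficiently small;
\item[(iii)] $\theta=1/2$ and $b=0$.
\end{itemize}
The following lemma is proved in Appendix \ref{apdx:cycle}.

\begin{lemma}\label{le:cycle}
In each case, $f,g>0$ and $h<0$. The matrices $R_1$ and $R_2$ are reflections with $R_1B_cR_2=B_c$. For $B=B_c$ and $r=1$, we have
\[
T_\theta(e_1e_1^{\top})=R_1e_1e_1^{\top}R_2.
\]
The singular values of $B_c$ are $s_{\pm}:=\sqrt{(1\pm\kappa_1)(1\pm\kappa_2)}$. As $b$ varies, the ratio $s_-/s_+$ ranges over the following set $I_\theta$.
\begin{itemize}
\item[(i)] $I_0=(q_\ast,\sqrt2-1)$, where $q_\ast:=\Big(\frac{2-\sqrt{7-\sqrt{17}}}{2+\sqrt{7-\sqrt{17}}}\Big)^{1/2}=0.2867\ldots$
\item[(ii)] $I_\theta$ is a nonempty open interval. Its right endpoint is $\frac{\lambda_0-1}{\lambda_0+1}\big(\frac{\lambda_0+a_0}{\lambda_0-a_0}\big)^{1/2}$, where $a_0:=\frac{1-2\theta}{1-\theta}$ and $\lambda_0:=\sqrt{1+a_0}$.
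\item[(iii)] $I_{1/2}=\{0\}$.
\end{itemize}
\end{lemma}

Define $G(X):=R_1T_\theta(X)R_2$. The reflections preserve $B_c$, so $G^2=T_\theta^2$. The fixed point $e_1e_1^{\top}$ of $G$ thus generates a cycle of $T_\theta$.

\subsection{Stability of the cycle}
We prove the next lemma in Appendix \ref{apdx:core}.

\begin{lemma}\label{le:core}
Let $B=B_c$ and $r=1$. In cases $\mathrm{(i)}$ and $\mathrm{(ii)}$, the three eigenvalues of $DG(e_1e_1^{\top})$ are stable. In case $\mathrm{(iii)}$, they are $0,-1,-1$.
\end{lemma}

Now let $B$ be any matrix with $q\in I_\theta$. After a scaling and an orthogonal change, we have
\begin{equation}\label{eq:normal}
B=\Sigma\oplus B',\qquad B':=B_c\oplus C,\qquad X_\circ:=\Sigma\oplus e_1e_1^{\top}.
\end{equation}
Here $\Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_{r-1})$, $\sigma_r=s_+$, $\sigma_{r+1}=s_-$, and the rectangular diagonal matrix $C$ holds the remaining singular values. From now on, $e_1$ and $e_2$ denote the first two coordinate vectors of the block $B'$. We extend $R_1$ and $R_2$ by identity blocks. Then $G(X_\circ)=X_\circ$.

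The key fact is that the other singular values never destabilize the cycle. Their stability thresholds are exactly $s_+$ and $s_-$, where $B$ gains a rotational symmetry. The proof is in Appendix \ref{apdx:full}.

\begin{lemma}\label{le:full}
In each of the three cases, there is a submanifold $\Nc\ni X_\circ$ of fixed points of $T_\theta^2$ such that all but $\dim\Nc$ eigenvalues of $DG(X_\circ)$ are stable. If $\theta<1/2$, $\sigma_{r-1}>\sigma_r$ and $\sigma_{r+1}>\sigma_{r+2}$, then $\dim\Nc=0$.
\end{lemma}

\subsection{Failure of global convergence}
Set $I_\theta:=I_{1-\theta}$ for $\theta>1/2$. The two theorems below are proved in Appendices \ref{apdx:main} and \ref{apdx:minnorm}.

\begin{theorem}\label{th:main}
Let $\theta\in[0,1]$, and let Assumption \ref{as:A1} hold. If $\sigma_{r+1}/\sigma_r\in I_\theta$, then the full-step GN method with rule \eqref{eq:rule} has a trap. In particular, there is a trap for $\theta=0$ whenever $q_\ast<\sigma_{r+1}/\sigma_r<\sqrt2-1$, and for $\theta=1/2$ whenever $\mathrm{rank}(B)=r$.
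\end{theorem}

\begin{theorem}\label{th:minnorm}
Let Assumption \ref{as:A1} hold. If $q_\ast<\sigma_{r+1}/\sigma_r<\sqrt2-1$, then the full-step minimum-norm GN method has a trap.
\end{theorem}

\begin{remark}\label{re:blowup}
For $\theta<1/2$ and for the minimum-norm rule, the factors diverge in these traps. Indeed, $U_{k+1}=\Gamma_kU_k$ with $\Gamma_k:=(B+W_k+\Delta_k)X_k^{\dagger}$. Near the cycle, the nonzero singular values of $\Gamma_k$ are close to $1,\ldots,1,\lambda$, and $\lambda>1$ because $a>b$. Hence $\det(U_k^{\top}U_k)\to\infty$ and $\det(V_k^{\top}V_k)\to0$ geometrically. This imbalance drives the minimum-norm rule towards $\theta=0$, which explains Theorem \ref{th:minnorm}.
\end{remark}

The next corollary, proved in Appendix \ref{apdx:cor}, shows that the traps are robust and can be reached from natural initial points.

\begin{corollary}\label{co:robust}
Let Assumption \ref{as:A1} hold.
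\begin{itemize}
\item[(a)] Let $q\in I_\theta$. There are a trap and a constant $c_0>0$ with the following property. If $\{X_k\}\subset\Mr$ starts in the trap and $\norm{X_{k+1}-T_\theta(X_k)}\leq\epsilon\leq c_0$ for all $k$, then \eqref{eq:gap} holds for $k\leq c_0/\epsilon$. It holds for all $k$ if $\theta\neq1/2$, $\sigma_{r-1}>\sigma_r$ and $\sigma_{r+1}>\sigma_{r+2}$.
\item[(b)] Let $\theta=0$, and fix $U_0$ and $V_0$ with orthonormal columns, for instance those of \cite[Subsection 6.3]{TD}. For a nonempty open set of matrices $B$, no limit point of $\{X_k\}$ is stationary.
\item[(c)] Let $\theta=0$. Fix $\sigma_1\geq\cdots\geq\sigma_p>0$ with $p>r$ and $q\in I_0$. Let $B\in\R^{n\times n}$ have exactly these nonzero singular values, and let $U_0$ and $V_0$ have independent $N(0,1/n)$ entries. The probability that $\{X_k\}$ tends to a non-stationary cycle is bounded away from zero as $n\to\infty$.
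\end{itemize}
\end{corollary}

Part (a) covers step-sizes close to one and small changes of $B$. In particular, add a perturbation of size $\epsilon$ to a fixed matrix of rank $r$. Then the rule $\theta=1/2$ can stall for $\Omega(1/\epsilon)$ iterations, although its local rate is $O(\epsilon)$.

\section{An alternating Gauss-Newton algorithm}\label{sec:alt}

\subsection{The algorithmic template}
With $\theta=0$, the new $V$ is the exact least-squares fit to the old $U$. With $\theta=1$, the new $U$ is the exact fit to the old $V$. If we alternate the two rules, each exact fit feeds the next one, and $U_0,V_1,U_2,V_3,\ldots$ become the iterates of AMA. This gives Algorithm \ref{alg:alt}. Each of its steps is an exact, undamped GN step that moves both factors.

\begin{algorithm}[!ht]\caption{(\textit{Full-step Gauss-Newton with the alternating rule})}\label{alg:alt}
\begin{algorithmic}[1]
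\STATE {\bfseries Initialization:} Take $U_0$ and $V_0$ of rank $r$.
\FOR{$k=0,1,2,\ldots$}
\STATE \textit{Even $k$} ($\theta=0$): $U_{k+1}:=U_k+P_{U_k}^{\perp}BV_k^{\dT}$ and $V_{k+1}:=B^{\top}U_k^{\dT}$.
\STATE \textit{Odd $k$} ($\theta=1$): $U_{k+1}:=BV_k^{\dT}$ and $V_{k+1}:=V_k+P_{V_k}^{\perp}B^{\top}U_k^{\dT}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\textbf{Per-iteration complexity:}}
A step multiplies each of $B$ and $B^{\top}$ by $r$ vectors, and uses $O((m+n)r^2)$ further operations. This is also the cost of a step with a fixed $\theta$.

\subsection{Global convergence}
It remains to control the other half of the iterates, $V_0,U_1,V_2,\ldots$, which can be very far from the AMA iterates. We show that any such deviation is reduced to a bounded size by the next step, and that it then dies out. The proof is in Appendix \ref{apdx:alt}.

\begin{theorem}\label{th:alt}
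Let Assumption \ref{as:A1} hold, and let $U_\star$ consist of $r$ leading left singular vectors of $B$. Suppose that $U_\star^{\top}U_0$ is invertible and that $V_0$ has rank $r$. Then Algorithm \ref{alg:alt} has the following properties.
\begin{itemize}
\item[(a)] The factors are bounded, with $U_k^{\top}U_k\succeq U_0^{\top}U_0\succ0$ and $V_k^{\top}V_k\succeq V_1^{\top}V_1\succ0$ for $k\geq1$. The products $X_k$ converge to a best rank-$r$ approximation $B_r$ of $B$.
\item[(b)] Let $0<q<1$, and let $t_0$ be the tangent of the largest principal angle between the ranges of $U_0$ and $U_\star$. If $j\geq0$ is an integer with $t_0^2q^{2j}\leq1-q^2$, then
\[
\norm{X_{k+2}-B_r}\leq6\,\sigma_{r+1}\,q^{k-j}\quad\text{for all }k\geq j.
\]
\item[(c)] If $\mathrm{rank}(B)=r$, then $X_k=B$ for all $k\geq2$.
\end{itemize}
\end{theorem}

Part (a) needs no spectral gap. The bound in (b) does not involve $\sigma_1$, $V_0$ or the scale of $U_0$, and its rate equals the local rate in Remark \ref{re:local}.

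\section{Illustrative examples}\label{sec:examples}
The numbers below are evaluations of the formulas in Section \ref{sec:cycles}.

\subsection{A nonzero residual}
Let $B=\mathrm{diag}(3,1)$ and $r=1$, so that $q=1/3\in I_0$. For $\theta=0$, we get $\kappa_1=4/5$ and $b\approx-0.1816$. The cycle consists of the two matrices
\[
X_{\pm}\approx\begin{bmatrix}-0.7155&\pm0.5435\\ \mp1.6305&1.2385\end{bmatrix}.
\]
Here $\Phi(X_\pm)\approx8.41$, whereas $\Phi(0)=5$ and $\Phi^\star=0.5$. Nearby products approach the cycle at a rate of about $0.906$ per step. Algorithm \ref{alg:alt} converges from the same points at the rate $1/3$.

\subsection{A zero residual}
Let $B=\mathrm{diag}(2,0)$, $r=1$ and $\theta=1/2$. The two matrices
\[
-\frac12\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix}
\]
form a cycle, and every nearby point tends to a nearby cycle. From any of these points, one step with $\theta=0$ followed by one step with $\theta=1$ returns $B$ exactly.

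\section{Conclusions}\label{sec:concl}
We have shown that the undetermined part of the GN direction governs the global behavior of the full-step method for \eqref{eq:prob}. Every fixed rule in \eqref{eq:rule}, and the minimum-norm rule, has attracting cycles for all sizes with $r<\min\{m,n\}$. Two of these failing rules, used in turn, converge from almost every initial point.

The sets $I_\theta$ are sufficient for failure, and we have not determined what happens outside them. Theorem \ref{th:alt} is specific to \eqref{eq:prob}, where Algorithm \ref{alg:alt} is no faster than AMA. We do not know whether the alternating rule can replace the linesearch for the general losses and linear operators of \cite{TD}.

\appendix
\section{The proofs of the technical results}

\subsection{The proof of Lemma \ref{le:product}: Product form}\label{apdx:product}
We use $U=XV^{\dT}$, $V^{\top}=U^{\dagger}X$, $P_VV^{\dT}=V^{\dT}$ and $P_U^{\perp}X=0$. Then \eqref{eq:dirs} gives $U_+=(X+B-P_UBP_V+\Delta)V^{\dT}$ and $V_+^{\top}=U^{\dagger}(B-\Delta)$, which is \eqref{eq:factors}. Under \eqref{eq:rule}, we have $\Delta=\theta P_UZP_V=-\theta W$. Since $X^{\dagger}=V^{\dT}U^{\dagger}$, we obtain \eqref{eq:T}.

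The minimum-norm direction is orthogonal to $(UH,-VH^{\top})$ for all $H\in\R^{r\times r}$. This means $U^{\top}D_U=D_V^{\top}V$, that is, $U^{\top}U\hat D_r=U^{\dagger}(Z-\Delta)V$. We multiply by $U^{\dT}$ on the left and by $V^{\top}$ on the right. Since $VV^{\top}=X^{\top}YX$, the result is \eqref{eq:mn}.
\Eproof

\subsection{The proof of Lemma \ref{le:attract}: Attraction to a manifold of fixed points}\label{apdx:attract}
Choose coordinates $(p,y)$ centered at $z_\circ$ in which $\Nc=\{y=0\}$. Then
\[
F(p,y)=\big(p+A(p,y)y,\ H(p,y)y\big)
\]
for continuous matrices $A$ and $H$. The spectrum of $DF(z_\circ)$ consists of the eigenvalue $1$, repeated $\dim\Nc$ times, and the spectrum of $H(0,0)$. Hence $H(0,0)$ is stable. In a suitable norm and on a small closed box inside $\Oc$, we have $\norm{H}\leq\gamma<1$ and $\norm{A}\leq K$. Enlarge $K$ if necessary. As long as a sequence as in (b) stays in the box, it satisfies
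\[
|y_k|\leq\gamma^k|y_0|+\frac{K\epsilon}{1-\gamma},\qquad|p_{k+1}-p_k|\leq K|y_k|+K\epsilon.
\]
Thus $|p_k-p_0|=O(|y_0|+k\epsilon)$, and induction gives (b). For $\epsilon=0$, the increments are summable, which gives (a).
\Eproof

\subsection{The proof of Lemma \ref{le:cycle}: Existence of the cycle}\label{apdx:cycle}
We first record some signs, including those of four quantities needed later:
\[
\mu_1:=\bt(\ell-a)/\lambda,\qquad\mu_2:=\theta\lambda(\ell^{-1}-b),\qquad\nu_1:=d\theta+a,\qquad\nu_2:=d\bt+b.
\]
In case (i), we have $a=1$, $h=b$, $d=1-b$, $\ell=2-b$ and $1+b-b^2>0$. Hence $\kappa_1=\mu_1=(1-b)/\sqrt{2-b}<1$, $\kappa_2=\mu_2=0$ and $\nu_1=\nu_2=1$.

For $0<\theta\leq1/2$ and $b=0$, we have $a=a_0\in[0,1)$, $d=1$ and $\ell=1+a$. Hence $\kappa_1=1/\lambda$, $\kappa_2^2=(1-a)(1-a^2)$, $\mu_1=\bt/\lambda$, $\mu_2=\theta/\lambda$, $\nu_1=\theta+a$ and $\nu_2=\bt$.

Using continuity in case (ii), we find in all three cases that $w,d,\ell,\varphi_a,\varphi_b>0$, $h<0$, and
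\begin{equation}\label{eq:signs}
0<\mu_1<1,\qquad0\leq\mu_2<1,\qquad\nu_1,\nu_2>0.
\end{equation}
Moreover, $\kappa_1,\kappa_2\in[0,1)$ in cases (i) and (ii), and $\kappa_1=\kappa_2=1$ in case (iii).

Clearing denominators in \eqref{eq:param} gives
\begin{equation}\label{eq:ident}
\begin{aligned}
a^2+f^2&=\ell,&\varphi_a&=a+(1-a)\ell,&cf&=-g\varphi_a,\\
b^2+g^2&=\ell^{-1},\quad&\varphi_b&=b+(1-b)\ell^{-1},\quad&cg&=-f\varphi_b.
\end{aligned}
\end{equation}
So $R_1$ and $R_2$ are reflections, and
\[
\lambda R_1B_c=\begin{bmatrix}\ell-a(1-b)&-\ell g(1-a)\\-f(1-b)&-c(d+a)\end{bmatrix},\qquad
\lambda B_cR_2=\begin{bmatrix}1-\ell b(1-a)&-\ell g(1-a)\\-f(1-b)&-\ell c(d+b)\end{bmatrix}.
\]
These matrices are equal because $\ell(d+b)=d+a$.

At $X=e_1e_1^{\top}$, we have $W=we_1e_1^{\top}$. Since $h+\bt w=a$ and $h+\theta w=b$, we get
\begin{equation}\label{eq:mirror}
(B_c+\bt W)e_1=\lambda R_1e_1,\qquad(B_c+\theta W)^{\top}e_1=\lambda^{-1}R_2e_1.
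\end{equation}
The formula for $T_\theta(e_1e_1^{\top})$ now follows from \eqref{eq:T}.

Let $u_\pm$ and $v_\pm$ be unit vectors with $R_1u_\pm=\mp u_\pm$ and $R_2v_\pm=\mp v_\pm$. All their entries are nonzero, because $f,g\neq0$. Since $R_1B_c=B_cR_2$, we can choose their signs so that $B_cv_\pm=s_\pm u_\pm$ and $B_c^{\top}u_\pm=s_\pm v_\pm$ for some $s_\pm\geq0$. Testing \eqref{eq:mirror} against these vectors gives
\[
s_\pm v_\pm^{\top}e_1=\lambda(\mp1-\kappa_1)u_\pm^{\top}e_1,\qquad s_\pm u_\pm^{\top}e_1=\lambda^{-1}(\mp1-\kappa_2)v_\pm^{\top}e_1.
\]
Multiplying the two equations yields $s_\pm^2=(1\pm\kappa_1)(1\pm\kappa_2)$.

It remains to find the range of $s_-/s_+$. In case (iii), $s_-=0$. In case (i), $\kappa_2=0$, and $\kappa_1$ is monotone in $b$ with range $\big(1/\sqrt2,\frac12\sqrt{7-\sqrt{17}}\big)$. This gives $I_0$.

In case (ii), we have $\kappa_1=\bt w/\lambda$ and $\kappa_2=\theta w\lambda$. At $b=0$,
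\[
\frac{\mathrm{d}\log\ell}{\mathrm{d}\log w}=\frac{a(2-a)}{1+a}\in(0,1).
\]
So $\kappa_1$ and $\kappa_2$ increase strictly, and $s_-/s_+$ decreases strictly, as $b$ decreases from $0$. The endpoint formula follows from $1\mp\kappa_2=(\lambda\mp1)(\lambda\pm a)$, which holds at $b=0$.
\Eproof

\subsection{The proof of Lemma \ref{le:core}: Stability in dimension two}\label{apdx:core}
Write $X=s\,uv^{\top}$ with $u=(\cos\alpha,\sin\alpha)^{\top}$ and $v=(\cos\beta,\sin\beta)^{\top}$. Let $u'$ and $v'$ be the derivatives of $u$ and $v$, and set
\[
\hat h:=u^{\top}B_cv,\quad\hat f:=u'^{\top}B_cv,\quad\hat g:=u^{\top}B_cv',\quad\hat a:=\theta\hat h+\bt s,\quad\hat b:=\bt\hat h+\theta s.
\]
At the fixed point $(\alpha,\beta,s)=(0,0,1)$, these equal $h,f,g,a,b$. By \eqref{eq:T}, we have $T_\theta(X)=s^{-1}(\hat au+\hat fu')(\hat bv+\hat gv')^{\top}$. Hence $G$ is given by
\begin{gather*}
\alpha_+=\arg(a+\mathrm{i}f)-\arg(\hat a+\mathrm{i}\hat f)-\alpha,\qquad\beta_+=\arg(b+\mathrm{i}g)-\arg(\hat b+\mathrm{i}\hat g)-\beta,\\
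s_{\mathrm{new}}=|\hat a+\mathrm{i}\hat f|\,|\hat b+\mathrm{i}\hat g|/s.
\end{gather*}
We use the variations $x:=f\,\delta\alpha$, $y:=g\,\delta\beta$ and $z:=\delta s$ as coordinates. Then $\delta\hat h=x+y$, and \eqref{eq:ident} gives
\begin{align*}
\sA&:=\delta\hat a=\theta(x+y)+\bt z,&\sP&:=f\,\delta\hat f=-hx-\varphi_ay,\\
\sB&:=\delta\hat b=\bt(x+y)+\theta z,&\sQ&:=g\,\delta\hat g=-\varphi_bx-hy.
\end{align*}
Let $M$ be the matrix of $DG$ in these coordinates. The rows of $M+\Id$ are the linear forms
\begin{equation}\label{eq:rows}
(f^2\sA-a\sP)/\ell,\qquad\ell(g^2\sB-b\sQ),\qquad(a\sA+\sP)/\ell+\ell(b\sB+\sQ).
\end{equation}

\medskip\noindent\textit{Case} (i).
With $t:=(y+(1-b)z)/\ell$, the forms \eqref{eq:rows} give
\[
x_+=t-2(1-b)x/\ell,\qquad y_+=(1+b-b^2)x,\qquad z_+=-t-(1-b+b/\ell)x.
\]
Thus $M$ factors through $(x,t)$. Its eigenvalues are $0$ and the roots of
\[
(2-b)\zeta^2+3(1-b)\zeta+1-4b+2b^2.
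\]
This polynomial is positive at $\zeta=1$, and it equals $-2b(1-b)>0$ at $\zeta=-1$. Its constant term is less than its leading coefficient exactly when $2b^2-3b-1<0$. This holds in case (i), so both roots are stable.

\medskip\noindent\textit{Cases} (ii) \textit{and} (iii).
We first compute $\det(M+\Id)$ for general $b$. Let $[\cdot,\cdot,\cdot]$ denote the determinant of three linear forms in $(x,y,z)$. Expanding \eqref{eq:rows} and using \eqref{eq:ident}, we obtain
\begin{align*}
\det(M+\Id)&=g^2[\sA,\sB,\sP]+f^2[\sA,\sB,\sQ]+[b\sA+a\sB,\sP,\sQ]\\
&=dh(\theta-\bt)(\varphi_a-\varphi_b)+(b\bt+a\theta)(h^2-\varphi_a\varphi_b).
\end{align*}
Here $\theta=(1-a)/w$, $\bt=(1-b)/w$ and $w=2-a-b$. With $\Psi:=2-(a+b)^2+ab(a+b)$, direct expansion gives
\begin{align*}
(d+a)(d+b)(\varphi_a-\varphi_b)&=(a-b)\Psi,\\
(d+a)(d+b)(h^2-\varphi_a\varphi_b)&=-(a+b+abw)\Psi,\\
dh(a-b)^2+(a+b-a^2-b^2)(a+b+abw)&=2ab\Psi.
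\end{align*}
Consequently,
\begin{equation}\label{eq:det}
\det(M+\Id)=\frac{-2ab\,\Psi^2}{w(d+a)(d+b)}.
\end{equation}

Next, let $b=0$. Then $\ell=1+a$, $w=2-a$ and $\varphi_a=1+a-a^2$, and \eqref{eq:rows} becomes
\[
M+\Id=\frac{1}{\ell w}\begin{bmatrix}(1-a)^2&\varphi_a^2&\varphi_a\\ \ell&\ell&\ell(1-a)\\a(a-3)&a(1-a-a^2w)&a\end{bmatrix}.
\]
Its determinant is zero by \eqref{eq:det}, and its trace is $p_1:=(2+a^2)/(\ell w)$. Its principal $2\times2$ minors are $-a(2-a^2)/(\ell w)$, $a/\ell$ and $a^2\varphi_a/(\ell w)$, with sum $p_2:=a^3/\ell$. So the eigenvalues of $M$ are $-1$ and the roots of
\begin{equation}\label{eq:quad}
\zeta^2+(2-p_1)\zeta+1-p_1+p_2.
\end{equation}
In case (iii), we have $a=0$, and these roots are $0$ and $-1$.

For $0<a<1$, we have $0<p_2<p_1<3/2$. Then \eqref{eq:quad} is positive at $\zeta=\pm1$ and has constant term less than one, so both roots are stable. Now let $b<0$ be small. These two eigenvalues remain stable, and the third one is real and close to $-1$. Since $\Psi$ is close to $2-a_0^2>0$, the determinant \eqref{eq:det} is positive. Since also $p_2>0$, the third eigenvalue exceeds $-1$. This proves case (ii).
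\Eproof

\subsection{The proof of Lemma \ref{le:full}: Stability in all dimensions}\label{apdx:full}
We split the tangent space at $X_\circ$ into the $\Sigma$-block, the $B'$-block, and $r-1$ mixed blocks. The $i$-th mixed block consists of the entries that couple the $i$-th coordinate of $\Sigma$ with the coordinates of $B'$.

The map $G$ preserves block-diagonal matrices. It also commutes with the simultaneous sign change of the $i$-th row and column, for each $i<r$. Hence $DG(X_\circ)$ preserves each block. On the $\Sigma$-block it vanishes, by \eqref{eq:square}.

\medskip\noindent\textit{Step 1: The $B'$-block.}
Perturbations inside $B_c$ are covered by Lemma \ref{le:core}. The remaining ones have the form $(e_1+\xi)(e_1+\eta)^{\top}$, with $\xi$ and $\eta$ supported on the coordinates of $C$. To first order, \eqref{eq:T} and \eqref{eq:mirror} give
\[
\xi_+=\kappa_1\xi+\lambda^{-1}C\eta,\qquad\eta_+=\lambda C^{\top}\xi+\kappa_2\eta.
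\]
In case (iii), $C=0$ and this map is the identity.

In cases (i) and (ii), an unpaired coordinate of $C$ contributes the stable eigenvalue $\kappa_1$ or $\kappa_2$. A diagonal entry $\sigma_j\leq s_-$ of $C$ contributes the real roots of $(\zeta-\kappa_1)(\zeta-\kappa_2)=\sigma_j^2$. Recall that $(1-\kappa_1)(1-\kappa_2)=s_-^2$. So the larger root is at most $1$, with equality only if $\sigma_j=s_-$. The smaller root lies in $(-1,1)$.

Suppose that $\sigma_j=s_-$. Rotate $u_-$ and $v_-$ by a common angle towards the left and right singular vectors of $\sigma_j$. This rotation preserves $B$. Since $u_-^{\top}e_1\neq0$, it moves $X_\circ$ with a nonzero velocity in the corresponding pair of coordinates.

\medskip\noindent\textit{Step 2: A mixed block.}
Fix $i<r$, let $\tau:=\sigma_i\geq s_+$, and let $e_0$ be the $i$-th coordinate vector. The other coordinates of $\Sigma$ split off, so we omit them. A perturbation in this block is
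\[
\delta X=(xe_1+\tau\xi)e_0^{\top}+e_0(ye_1+\tau\eta)^{\top},
\]
where $\xi$ and $\eta$ lie in the coordinates of $B'$ and are orthogonal to $e_1$. We write $\xi=(\xi_2,\xi_C)$ and $\eta=(\eta_2,\eta_C)$. All equations in this step hold to first order.

We have $X=Q_uSQ_v^{\top}$ with the orthonormal frames $Q_u:=[e_0+\xi,e_1]$ and $Q_v:=[e_0+\eta,e_1]$, where
\[
S:=\begin{bmatrix}\tau&y\\x&1\end{bmatrix},\qquad\Omega:=S-Q_u^{\top}BQ_v=\begin{bmatrix}0&y-f\xi_2\\ \omega&w\end{bmatrix},\qquad\omega:=x-g\eta_2.
\]
By \eqref{eq:T}, $T_\theta(X)=(BQ_v+\bt Q_u\Omega)S^{-1}(Q_u^{\top}B+\theta\Omega Q_v^{\top})$. The last factor maps $e_0$ to $(\tau,\theta\omega)^{\top}$, and $S^{-1}$ maps this vector to $(1,\theta\omega-x)^{\top}$. With $t:=\bt x+\theta g\eta_2$, we get
\begin{align*}
T_\theta(X)e_0&=\tau e_0+B'\eta+\bt\omega e_1+(\theta\omega-x)(ae_1+fe_2)\\
&=\tau e_0+(1-a)t\,e_1+(c\eta_2-ft)e_2+C\eta_C.
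\end{align*}
Applying $R_1$, we find $\tau\xi_{C,+}=C\eta_C$ and
\[
\begin{bmatrix}x_+\\ \tau\xi_{2,+}\end{bmatrix}=A\begin{bmatrix}x\\ \eta_2\end{bmatrix},\qquad
A:=\frac1\lambda\begin{bmatrix}a-\ell&cf\\f&-ac\end{bmatrix}\begin{bmatrix}\bt&\theta g\\0&1\end{bmatrix}.
\]
Here $A_{11}=-\mu_1$, $A_{22}=-c\nu_1/\lambda$ and $\det A=-c\bt\kappa_2/\lambda$. The formulas for $y_+$ and $\eta_+$ follow by transposition, which exchanges $(a,f,\lambda,\theta,x,\xi,C)$ with $(b,g,1/\lambda,\bt,y,\eta,C^{\top})$. Let $\tilde A$ be the resulting counterpart of $A$.

The part $(\xi_C,\eta_C)$ is stable, because $\norm{C}\leq s_-<\tau$. On $(x,y,\xi_2,\eta_2)$, we take the Schur complement with respect to $(x,y)$. The characteristic polynomial is then
\[
\zeta^2(\zeta-A_{11})(\zeta-\tilde A_{11})-\tau^{-2}(A_{22}\zeta-\det A)(\tilde A_{22}\zeta-\det\tilde A)=L(\zeta)-\tau^{-2}K(\zeta),
\]
where
\[
L(\zeta):=\zeta^2(\zeta+\mu_1)(\zeta+\mu_2),\qquad K(\zeta):=c^2(\nu_1\zeta-\bt\kappa_2)(\nu_2\zeta-\theta\kappa_1).
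\]
Neither $L$ nor $K$ depends on $\tau$.

\medskip\noindent\textit{Step 3: Locating the roots.}
First let $\tau=s_+$. Rotate $e_0$ by a common angle towards $u_+$ on the left and towards $v_+$ on the right. This rotation preserves $B$, and it moves $X_\circ$ along a curve $X(\cdot)$. The velocity $X'(0)$ lies in the coordinates $(x,y,\xi_2,\eta_2)$, and it is nonzero because $u_+^{\top}e_2\neq0$.

The reflections fix $e_0$ and reverse $u_+$ and $v_+$. Hence $G(X(\psi))=X(-\psi)$ for every angle $\psi$, and $X'(0)$ is an eigenvector with eigenvalue $-1$. This proves that $K(-1)=s_+^2L(-1)$. By \eqref{eq:signs}, for $|\zeta|=1$ we obtain
\begin{equation}\label{eq:rouche}
|K(\zeta)|\leq K(-1)=s_+^2L(-1)\leq s_+^2|L(\zeta)|,
\end{equation}
and the last inequality is strict unless $\zeta=-1$.

All four roots of $L$ are stable. By Rouch\'e's theorem, so are all four roots of $L-\tau^{-2}K$ when $\tau>s_+$. For $\tau=s_+$, the roots lie in the closed unit disc by continuity, and \eqref{eq:rouche} shows that $-1$ is the only one on the circle. This root is simple, because
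\[
L'(-1)/L(-1)\leq-4<-2\leq K'(-1)/K(-1).
\]

\medskip\noindent\textit{Step 4: The manifold $\Nc$.}
In cases (i) and (ii), there is exactly one non-stable eigenvalue for each $i<r$ with $\sigma_i=\sigma_r$, and one for each $j>r+1$ with $\sigma_j=\sigma_{r+1}$. Each of them comes with a rotation that preserves $B$, and the velocities of these rotations at $X_\circ$ are linearly independent. We compose the rotations, with small angles, and apply them to $X_\circ$. This gives a submanifold $\Nc$ of the required dimension. It consists of fixed points of $T_\theta^2$, because $T_\theta$ commutes with the rotations.

In case (iii), let $B'$ have size $m'\times n'$. By Lemma \ref{le:core} and Step 1, the $B'$-block has $m'+n'-2$ non-stable eigenvalues. Here $B'=2u_+v_+^{\top}$ has rank one. For unit vectors $u,v$ near $e_1$, consider $X':=-P_uB'P_v$, which equals $e_1e_1^{\top}$ at $u=v=e_1$. At this point $W=2X'$ and $X'^{\dagger}=-vu^{\top}/(u^{\top}B'v)$. Since $B'vu^{\top}B'=(u^{\top}B'v)B'$, formula \eqref{eq:T} gives
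\[
T_{1/2}(X')=-P_u^{\perp}B'P_v^{\perp}=-P_{\tilde u}B'P_{\tilde v},\qquad\tilde u:=P_u^{\perp}u_+,\quad\tilde v:=P_v^{\perp}v_+.
\]
We have $P_{\tilde u}^{\perp}u_+=P_uu_+$ and $P_{\tilde v}^{\perp}v_+=P_vv_+$, so a second step returns $X'$. The matrices $\Sigma\oplus X'$ therefore form a manifold of fixed points of $T_{1/2}^2$ of dimension $m'+n'-2$. Applying to it the rotations of Step 3, one for each $i<r$ with $\sigma_i=\sigma_r$, gives $\Nc$.
\Eproof

\subsection{The proof of Theorem \ref{th:main}: Traps for the fixed rules}\label{apdx:main}
We may assume that $\theta\leq1/2$ and that \eqref{eq:normal} holds. The matrices $X_\circ$ and $T_\theta(X_\circ)=R_1X_\circ R_2$ are distinct, because $f\neq0$. They are not stationary, because $w\neq0$. Since $h<0$, their common objective value satisfies
\[
\Phi(X_\circ)-\Phi^\star=\tfrac12\big(\norm{B_c-e_1e_1^{\top}}_F^2-s_-^2\big)=\tfrac12(s_+^2+1-2h)>\tfrac12\sigma_r^2.
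\]
These properties persist on a small neighborhood $\Oc\subset\Mr$ of $X_\circ$ and on $T_\theta(\Oc)\subset\Mr$. By Lemma \ref{le:full}, Lemma \ref{le:attract} applies to $F:=T_\theta^2=G^2$. The pairs $(U_0,V_0)$ with $U_0V_0^{\top}\in\Oc'$ form a trap.
\Eproof

\subsection{The proof of Theorem \ref{th:minnorm}: Traps for the minimum-norm rule}\label{apdx:minnorm}
We use \eqref{eq:normal} in case (i), and we track the pair $(X,Y)$ with $Y=U^{\dT}U^{\dagger}$. This pair lies in the vector bundle
\[
\mathcal{E}:=\{(X,Y)\ :\ X\in\Mr,\ Y=Y^{\top}=P_XYP_X\}.
\]
Near $(X_\circ,0)\in\mathcal{E}$, the linear equation \eqref{eq:mn} has a unique solution $\Delta$. This solution is smooth in $(X,Y)$, and $\Delta=O(\norm{Y}^2)$.

Put $\Gamma:=(B+W+\Delta)X^{\dagger}$. For an actual pair of factors, \eqref{eq:factors} gives $\Gamma=U_+U^{\dagger}$. Hence $U_+^{\dagger}=U^{\dagger}\Gamma^{\dagger}$, and
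\begin{equation}\label{eq:ext}
X_+=\Gamma(B-\Delta),\qquad Y_+=\Gamma^{\dT}Y\Gamma^{\dagger}.
\end{equation}
Near $(X_\circ,0)$, both $\Gamma$ and $X_+$ have rank $r$, and they have the same range. So \eqref{eq:ext} defines a smooth map into $\mathcal{E}$ on a full neighborhood of $(X_\circ,0)$. It commutes with the orthogonal symmetries of $B$. Let $\tilde G$ be this map followed by $(X,Y)\mapsto(R_1XR_2,R_1YR_1)$. Then $\tilde G^2$ represents two minimum-norm steps.

The zero section is invariant under $\tilde G$, and there $\tilde G$ agrees with $G$ for $\theta=0$. Thus $D\tilde G(X_\circ,0)$ is block triangular. At $(X_\circ,0)$, we have $R_1\Gamma=\Id_{r-1}\oplus\lambda e_1e_1^{\top}$. So the derivative acts on the fiber by
\[
Y\mapsto\Lambda Y\Lambda,\qquad\Lambda:=\Id_{r-1}\oplus\lambda^{-1}e_1e_1^{\top},\qquad\lambda=\sqrt{2-b}>1.
\]
This map has the eigenvalue $1$ on the matrices $Y_1\oplus0$, where $Y_1$ is symmetric of size $r-1$. Its other eigenvalues are stable.

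For small $Y=Y_1\oplus0$, we have $Y(B-X_\circ)=0$, and hence $\Delta=0$. Therefore $(X_\circ,Y_1\oplus0)$ is a fixed point of $\tilde G$. Apply the rotations of Appendix \ref{apdx:full} to these points. We obtain a manifold of fixed points of $\tilde G^2$ whose dimension equals the number of non-stable eigenvalues.

Lemma \ref{le:attract} now gives an open set $\Oc'\subset\mathcal{E}$, and we conclude as in Appendix \ref{apdx:main}. The set of factors with $(X,Y)\in\Oc'$ is open. It is nonempty, since it contains $(tU,V/t)$ for $UV^{\top}=X_\circ$ and large $t$.
\Eproof

\subsection{The proof of Corollary \ref{co:robust}: Robustness of the traps}\label{apdx:cor}
(a) Near the cycle, $T_\theta$ is Lipschitz. So the even iterates follow $T_\theta^2$ with errors $O(\epsilon)$, and the claim follows from Lemmas \ref{le:attract}(b) and \ref{le:full}. The proof also keeps the iterates in prescribed neighborhoods of the two points of the cycle.

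(b) Take $B$ as in \eqref{eq:normal}, in case (i), with $\sigma_{r-1}>\sigma_r$ and $\sigma_{r+1}>\sigma_{r+2}$. Let $X_0:=\Id_{r-1}\oplus e_1e_1^{\top}$. An orthogonal change turns $X_0$ into the prescribed product $U_0V_0^{\top}$. By \eqref{eq:square}, $T_0(X_0)=T_0(X_\circ)$, and hence $X_2=X_\circ$. A small change of $B$ changes $X_2$ slightly, and it changes $T_0$ slightly near the cycle. By (a), all later iterates stay close to the two non-stationary points.

(c) By orthogonal invariance, we may take $B=\Sigma_p\oplus0$ with $\Sigma_p:=\mathrm{diag}(\sigma_1,\ldots,\sigma_p)$. Let $\varepsilon:=n^{-1/2}$. The first $p$ rows of $U_0$ and $V_0$ are $\varepsilon H$ and $\varepsilon H'$, where $H$ and $H'$ are independent standard Gaussian matrices.

Rotations of the last $n-p$ coordinates preserve $B$. They reduce the remaining rows of each factor to the square root of their Gram matrix, followed by zero rows. This square root is $\Id_r+o(1)$, where $o(1)$ tends to zero in probability. Zero rows stay zero, so we may work with the fixed matrix $\Sigma_p\oplus0_{r\times r}$.

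Since $P_{U_0}B$ and $P_{U_1}B$ are of order $\varepsilon$, two steps with $\theta=0$ give
\begin{align*}
V_1&=\varepsilon\begin{bmatrix}\Sigma_pH+o(1)\\0\end{bmatrix},&U_1&=\begin{bmatrix}\varepsilon(H+\Sigma_pH'+o(1))\\ \Id_r+o(1)\end{bmatrix},\\
V_2&=\varepsilon\begin{bmatrix}\Sigma_pH+\Sigma_p^2H'+o(1)\\0\end{bmatrix},&U_2&=\frac1\varepsilon\begin{bmatrix}\Sigma_p(\Sigma_pH)^{\dT}+o(1)\\o(1)\end{bmatrix}.
\end{align*}
Hence $X_2$ converges in distribution to
\[
X_\infty:=\Sigma_p(\Sigma_pH)^{\dT}(\Sigma_pH+\Sigma_p^2H')^{\top}\oplus0.
\]
As $H$ and $H'$ vary, the two factors of this product take all full-rank values. The support of $X_\infty$ therefore contains every rank-$r$ matrix of the form $X'\oplus0$. This includes the cycle point, because $s_->0$. So $X_\infty$ lies with positive probability in the open set $\Oc'$ of Appendix \ref{apdx:main}. By the portmanteau theorem, $\liminf_n\mathbb{P}(X_2\in\Oc')>0$.
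\Eproof

\subsection{The proof of Theorem \ref{th:alt}: Global convergence of the alternating rule}\label{apdx:alt}
Set $(\hat B_k,F_k,H_k):=(B,U_k,V_k)$ for even $k$, and $(\hat B_k,F_k,H_k):=(B^{\top},V_k,U_k)$ for odd $k$. With $P_k:=P_{F_k}$, Algorithm \ref{alg:alt} reads
\[
F_{k+1}=\hat B_{k+1}F_k^{\dT},\qquad H_{k+1}=(\Id+E_k)F_k,\qquad E_k:=P_k^{\perp}\hat B_kH_k^{\dT}F_k^{\dagger}.
\]
Note that $E_k=P_k^{\perp}E_kP_k$. Up to transposition, $X_{k+1}$ equals $H_{k+1}F_{k+1}^{\top}=(\Id+E_k)P_k\hat B_k$.

\medskip\noindent\textit{Step 1: The AMA chain.}
The estimates in this step are the usual ones for subspace iteration; compare \cite{HMT}. In the singular bases, $\hat B_k=\Sigma_1\oplus\Sigma_{2,k}$ with $\norm{\Sigma_1^{-1}}=1/\sigma_r$ and $\norm{\Sigma_{2,k}}=\sigma_{r+1}$. By induction, $F_k$ has rank $r$, and its range is that of the oblique projector
\[
\Pi_k:=\begin{bmatrix}\Id_r&0\\K_k&0\end{bmatrix},\qquad K_{k+1}=\Sigma_{2,k+1}K_k\Sigma_1^{-1}.
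\]
Put $t_k:=\norm{K_k}$ and $\gamma_k:=\sqrt{1+t_k^2}=\norm{\Pi_k}$. Then $t_{k+1}\leq qt_k$.

Since $P_kH_{k+1}=F_k$, the matrix $H_{k+1}$ has rank $r$, and the algorithm is well defined. From $\hat B_{k+1}P_k=F_{k+1}F_k^{\top}$, we also get $P_kF_{k+2}=F_k$. So the Gram matrices of $H_{k+1}$ and $F_{k+2}$ both dominate that of $F_k$. This proves the lower bounds in (a).

Write $A:=\hat B_{k+1}$, and let $A_r:=\Sigma_1\oplus0$. We have $P_{k+1}^{\perp}A\Pi_k=0$ and $\norm{A(\Id-\Pi_k)}\leq\sigma_{r+1}\gamma_k$. On the range of $P_k$, we have $\norm{Ax}\geq\sigma_r\norm{x}/\gamma_k$. Finally, $(AP_k)^{\dagger}A=\Pi_k+(AP_k)^{\dagger}A(\Id-\Pi_k)$. These facts give
\begin{equation}\label{eq:three}
\norm{P_{k+1}^{\perp}A}\leq\sigma_{r+1}\gamma_k,\qquad\norm{(AP_k)^{\dagger}}\leq\gamma_k/\sigma_r,\qquad\norm{(AP_k)^{\dagger}A}\leq2\gamma_k^2.
\end{equation}
Moreover, $P_{k+1}A-A_r=P_{k+1}(A-A_r)-P_{k+1}^{\perp}(A_r-A\Pi_k)$, and so
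\begin{equation}\label{eq:ama}
\norm{P_{k+1}A-A_r}\leq\sigma_{r+1}(t_{k+1}+t_k)\leq2\sigma_{r+1}t_k.
\end{equation}

\medskip\noindent\textit{Step 2: The deviation from AMA.}
Since $E_k=P_k^{\perp}E_kP_k$, we have
\[
H_{k+1}^{\dT}=(\Id+E_k)(\Id+E_k^{\top}E_k)^{-1}F_k^{\dT}.
\]
We also have $F_k^{\dT}F_{k+1}^{\dagger}=(AP_k)^{\dagger}$ and $P_{k+1}^{\perp}AP_k=0$. This gives the exact recursion
\begin{equation}\label{eq:rec}
E_{k+1}=P_{k+1}^{\perp}A\,\tilde E_k\,(AP_k)^{\dagger},\qquad\tilde E_k:=E_k(\Id+E_k^{\top}E_k)^{-1}.
\end{equation}
The singular values of $\tilde E_k$ are the images of those of $E_k$ under $\psi(x):=x/(1+x^2)$. Hence $n_k:=\norm{\tilde E_k}\leq\min\{1/2,\norm{E_k}\}$, however large $E_k$ is. Combining \eqref{eq:three}, \eqref{eq:ama} and \eqref{eq:rec}, we obtain
\begin{equation}\label{eq:key}
\norm{E_{k+1}}\leq q\gamma_k^2n_k,\qquad\norm{X_{k+2}-B_r}\leq2\sigma_{r+1}\big(t_k+\gamma_k^3n_k\big),
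\end{equation}
where $B_r$ is the truncation of the chosen SVD. Part (c) follows at once.

\medskip\noindent\textit{Step 3: The rate.}
Under the hypothesis of (b), we have $\sum_{i\geq j}t_i^2\leq1$. For $k\geq j$, this gives $t_k\leq q^{k-j}$ and $\gamma_k\leq\sqrt2$. Iterating the first bound in \eqref{eq:key}, we get
\[
\gamma_k^2n_k\leq\tfrac12q^{k-j}\prod_{i=j}^{k}(1+t_i^2)\leq\tfrac12\exp(1)\,q^{k-j}.
\]
Since $2+\sqrt2\exp(1)<6$, the second bound in \eqref{eq:key} proves (b).

\medskip\noindent\textit{Step 4: The case $q=1$.}
We have $(K_{2k})_{il}=(\sigma_{r+i}/\sigma_l)^{2k}(K_0)_{il}$. So $K_{2k}$ converges to a matrix supported on the entries with $\sigma_{r+i}=\sigma_l=\sigma_r$. The limiting range of $F_{2k}$ is then the leading left singular subspace of another SVD of $B$. With respect to that SVD, $t_k\to0$, and \eqref{eq:key} holds for large $k$.

The function $\psi$ increases on $[0,1]$, so $n_{k+1}\leq\psi(\gamma_k^2n_k)$ for large $k$. Therefore $\bar n:=\limsup_kn_k$ satisfies $\bar n\leq\psi(\bar n)$, which forces $\bar n=0$. By \eqref{eq:key}, $X_k\to B_r$.

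In all cases, $\{X_k\}$ is bounded. The lower bounds on the Gram matrices then show that $U_k=X_kV_k^{\dT}$ and $V_k=X_k^{\top}U_k^{\dT}$ are bounded. This completes the proof of (a).
\Eproof

\end{document}
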